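# A Short Convergence Proof for the Bregman Proximal Point Subgradient Method

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

We reprove Xu's convergence theorem [1] for convex, relatively smooth objectives, with the same constant and the same range of step sizes. This section fixes the setting.

### 1.1 Bregman divergence

**Definition 1 (Legendre function)** [2] We call $h:\mathbb{R}^d\to\mathbb{R}\cup\{\infty\}$ Legendre when it is proper, lower semicontinuous, strictly convex and essentially smooth. In particular, $\operatorname{dom}\nabla h=\operatorname{int}\operatorname{dom}h$.

**Definition 2 (Bregman divergence)** For $u\in\operatorname{dom}h$ and $y\in\operatorname{dom}\nabla h$, put
$$D_h(u,y):=h(u)-h(y)-\langle\nabla h(y),u-y\rangle\ \ge 0 .$$

**Definition 3 (Relatively smooth)** [1, 3] A convex function $f$ with $\operatorname{dom}f\subseteq\operatorname{dom}h$ is $L$-smooth relative to $h$ when
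$$f(u)\le f(y)+\langle g,u-y\rangle+L\,D_h(u,y)\tag{1}$$
whenever $u\in\operatorname{dom}f$, $y\in\operatorname{dom}f\cap\operatorname{dom}\nabla h$ and $g\in\partial f(y)$.

Inequality (1) is the form of relative smoothness used in the proof in [1]. Remark 2 relates it to convexity of $Lh-f$.

### 1.2 Problem setup

The problem to be solved is
$$\min_{u\in\mathbb{R}^d}f(u),\tag{P}$$
under the hypotheses of [1].

**Assumption 1**

- The kernel $h$ is Legendre.
- The objective $f$ is proper, lower semicontinuous, convex and $L$-smooth relative to $h$, with $L>0$. Differentiability of $f$ is not assumed.
- For $\lambda>0$ and $x\in\operatorname{dom}\nabla h$, the function $f+\frac1\lambda D_h(\cdot,x)$ has exactly one minimizer, which belongs to $\operatorname{dom}\nabla h$.
- A solution $x_*$ of (P) exists.

### 1.3 Method

Each iteration is a Bregman proximal step followed by a mirror step.

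> **Algorithm 1: Bregman Proximal Point Subgradient (BPPSG)** [1]
>
> **Input:** $x_0\in\operatorname{dom}\nabla h$ and $\lambda\in(0,1/L]$.
>
> **for** $k=0,1,\dots$ **do**
> $$y_k=\operatorname*{arg\,min}_{u}\ f(u)+\tfrac1\lambda D_h(u,x_k),\tag{2}$$
> $$x_{k+1}=\nabla h^*\big(\nabla h(y_k)-\lambda g_k\big),\qquad g_k\in\partial f(y_k).\tag{3}$$

As in [1], the iterates are taken to be defined, and $g_k$ is the subgradient supplied by the optimality condition of (2). Any other choice is covered by Remark 1. Since $\nabla h^*$ inverts $\nabla h$ [2, Theorem 26.5], each of the two steps subtracts $\lambda g_k$ from $\nabla h$:
$$\nabla h(y_k)=\nabla h(x_k)-\lambda g_k,\qquad \nabla h(x_{k+1})=\nabla h(y_k)-\lambda g_k .$$
Summing gives
$$\nabla h(x_k)=\nabla h(x_0)-2\lambda\sum_{i=0}^{k-1}g_i,\qquad 
\nabla h(y_k)=\nabla h(x_0)-2\lambda\sum_{i=0}^{k}g_i+\lambda g_k .\tag{4}$$

## 2 Convergence rate through a model function

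We exhibit a function $M_k$ that is minimized by $y_k$. Comparing two consecutive minimum values gives the rate for $\{y_k\}$. The sequence $\{x_k\}$ is treated afterwards.

### 2.1 Model formulation

Let $\ell_k(u):=f(y_k)+\langle g_k,u-y_k\rangle$. Convexity, inequality (1) and $L\le1/\lambda$ give
$$\ell_k\ \le\ f\ \le\ \ell_k+\tfrac1\lambda D_h(\cdot,y_k)\qquad\text{on }\operatorname{dom}f.\tag{5}$$
On $\operatorname{dom}f$, define
$$M_k:=\tfrac1\lambda D_h(\cdot,x_0)-f+2(\ell_0+\dots+\ell_k),\qquad m_k:=M_k(y_k).$$

Models built from accumulated tangents come from Nesterov's dual averaging [4]. They are used under relative smoothness in [5, Section 3.2] and to describe mirror and implicit steps in [6]. The idea of subtracting $f$ from the kernel appears in [7]. The comparison (8) below is the classical monotonicity argument for penalty methods [8], and its left half is the "be the leader" argument [9]. Our contribution is to observe that BPPSG minimizes this particular model. No result of these papers is needed.

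### 2.2 Upper bound through minimality

**Theorem 1 (BPPSG convergence rate)** [1] *Suppose Assumption 1 holds and Algorithm 1 is run with $\lambda\in(0,1/L]$. For every $N\ge0$ and every $u\in\operatorname{dom}f$, in particular for $u=x_*$,*
$$f(y_N)-f(u)\le\frac{D_h(u,x_0)}{\lambda(2N+1)}.\tag{6}$$

*Proof* On $\operatorname{dom}f$ we have
$$M_k-m_k=\ell_k+\tfrac1\lambda D_h(\cdot,y_k)-f.\tag{7}$$
Indeed, both sides vanish at $y_k$, and each is $\frac1\lambda h-f$ plus an affine function. The two slopes are $2\sum_{i\le k}g_i-\frac1\lambda\nabla h(x_0)$ and $g_k-\frac1\lambda\nabla h(y_k)$, which are equal by (4). The right side of (7) is nonnegative by (5), so $y_k$ minimizes $M_k$.

For $k\ge1$ we have $M_k=M_{k-1}+2\ell_k$, with $\ell_k(y_k)=f(y_k)$ and $\ell_k\le f$. Therefore
$$m_{k-1}+2f(y_k)\ \le\ M_k(y_k)\ \le\ M_k(y_{k-1})\ \le\ m_{k-1}+2f(y_{k-1}).\tag{8}$$
Thus $f(y_k)\le f(y_{k-1})$ and $m_k\ge m_{k-1}+2f(y_k)$. Also $m_0=\frac1\lambda D_h(y_0,x_0)+f(y_0)\ge f(y_0)$. Hence
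$$(2N+1)f(y_N)\ \le\ m_N\ \le\ M_N(u)\ \le\ \tfrac1\lambda D_h(u,x_0)+(2N+1)f(u),\tag{9}$$
where the last step uses $\ell_i\le f$ for each $i$. ∎

The constant is now a count: $M_N$ contains $2N+2$ tangents of $f$, less one copy of $f$.

The same model yields the bound for $\{x_k\}$ that is stated without proof in [1], provided $x_N$ is feasible.

**Proposition 1 (Rate for the mirror iterates)** *In the setting of Theorem 1, let $N\ge1$ and suppose $x_N\in\operatorname{dom}f$. This is automatic if $\operatorname{int}\operatorname{dom}h\subseteq\operatorname{dom}f$. Then, for every $u\in\operatorname{dom}f$,*
$$f(x_N)-f(u)\le\frac{D_h(u,x_0)}{2\lambda N}.$$

*Proof* The convex function $P:=\frac1\lambda D_h(\cdot,x_0)+2(\ell_0+\dots+\ell_{N-1})$ has zero gradient at $x_N$ by (4), so $x_N$ minimizes it. On $\operatorname{dom}f$ it equals $M_{N-1}+f$. Hence
$$m_{N-1}+f(x_N)\le P(x_N)\le P(y_{N-1})=m_{N-1}+f(y_{N-1}),$$
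and so $f(x_N)\le f(y_{N-1})$. Together with the first inequality of (9) at index $N-1$, this gives
$$2Nf(x_N)\le m_{N-1}+f(x_N)\le P(x_N)\le P(u)\le\tfrac1\lambda D_h(u,x_0)+2Nf(u).\qquad∎$$

The feasibility condition cannot be removed. If $h(u)=u^2/2$, $f$ is the indicator of $\{0\}$ and $x_0=1$, then Assumption 1 holds, but $x_k=(-1)^k$ and $f(x_k)=\infty$.

**Remark 1 (Choice of subgradient)** Theorem 1 holds for any subgradient in (3). Let $g,g'\in\partial f(y_k)$ and $u\in\operatorname{dom}f$. The subgradient inequality for $g'$ and inequality (1) for $g$, both at the point $y_k+t(u-y_k)$, give $t\langle g'-g,u-y_k\rangle\le o(t)$ as $t\downarrow0$. Exchanging $g$ and $g'$ shows that $g'-g$ is orthogonal to all differences of points of $\operatorname{dom}f$. So (4) holds up to a vector orthogonal to those differences, and (7) is unaffected.

**Remark 2 (Form of relative smoothness)** In [1], convexity of $\varphi:=Lh-f$ on $\operatorname{dom}f$ is given as equivalent to (1). It does imply (1) in the usual case $\operatorname{int}\operatorname{dom}h\subseteq\operatorname{dom}f$. There $\varphi$ has a subgradient $q$ at each $y\in\operatorname{dom}\nabla h$. For $g\in\partial f(y)$, differentiability of $h$ forces $q+g=L\nabla h(y)$, and the subgradient inequality for $q$ is then (1).

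For smaller domains, convexity of $\varphi$ alone does not imply (6), so the theorem has to be read with (1). Take $h(u)=u^2/2$, $f(u)=u$ on $\operatorname{dom}f=[0,\infty)$, $L=\lambda=1$ and $x_0=-2$. Then $y_0=0$, $x_1=2$ and $y_1=1$, so $f(y_1)-f(0)=1$, whereas the right side of (6) is $2/3$.

**Remark 3 (Other proofs)** The only earlier proof of Theorem 1 that we know is that of [1]. It adds $4N+4$ inequalities from seven families, with weights taken from the dual of a performance estimation problem. Standard tools suggest two further routes.

- One can telescope the one-step inequality for proximal steps [10] with the one for mirror steps [3, 5]. This takes two lemmas, each applied once for descent and once for the rate. It also passes through $f(x_k)$, which can be infinite under Assumption 1, as the example after Proposition 1 shows.
- One can view $\{y_k\}$ as a difference-of-convex iteration, and hence as a proximal point sequence with kernel $\frac1\lambda h-f$, following [7, 11]. This takes the proximal point rate for a kernel that need not be Legendre, and a separate estimate for the step from $x_0$ to $y_0$.

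The proof above uses the single fact that $y_k$ minimizes $M_k$. This fact covers both kinds of step as well as the initial one, and $f$ is evaluated only at $u$ and the points $y_k$.

## References

1. Z. Xu. On convergence of Bregman proximal point subgradient method. Manuscript.
2. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
3. H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, 42:330–348, 2017.
4. Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 120:221–259, 2009.
5. H. Lu, R. M. Freund, and Yu. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28:333–354, 2018.
6. H. B. McMahan. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.
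7. Y. Zhou, Y. Liang, and L. Shen. A simple convergence analysis of Bregman proximal gradient algorithm. *Comput. Optim. Appl.*, 73:903–912, 2019.
8. A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.
9. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71:291–307, 2005.
10. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3:538–543, 1993.
11. O. Faust, H. Fawzi, and J. Saunderson. A Bregman divergence view on the difference-of-convex algorithm. In *AISTATS*, PMLR 206:3427–3439, 2023.
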